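# NESTED 3D PARALLELISM IS WITHIN A CONSTANT FACTOR OF THE FASTEST SCHEDULE FOR TRAINING DEEP FULLY CONNECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large neural networks (NNs) are trained by dividing each step among many GPUs. Tuners search for the fastest division within a fixed family built from data, tensor and pipeline parallelism, and their guarantees are relative to the best member of that family. This leaves open whether an entirely different schedule could be much faster. This paper answers the question for exact backpropagation in deep fully connected NNs. For a hierarchical cluster with limited compute, bandwidth and memory and with nonzero latency, we determine the minimum time per step over *all* schedules, up to a factor that depends only on the number of levels in the hierarchy. The lower bound allows irregular and time-varying placement, recomputation, any summation order, and overlap of computation with communication. Under mild size conditions, it is matched by a greedy rule that chooses tensor, pipeline and data parallelism degrees separately at each level. We also show that nesting the three dimensions in a fixed order can lose a polynomial factor.

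## 1 INTRODUCTION

The time needed to train a large NN depends on how its work is spread over a cluster. One can split the batch, the weight matrices (Shoeybi et al., 2020) or the sequence of layers (Huang et al., 2019). Large systems do all three (Narayanan et al., 2021). The resulting choices form a *parallelism configuration* (PC).

Much effort goes into choosing the PC. Some methods optimize an analytical cost model (Zheng et al., 2022). OPPA (Anonymous, 2026) corrects such a model with measured trials and has a sublinear regret guarantee against the best PC in its search space. **Guarantees of this type do not say whether the search space contains a good schedule.** New pipeline schedules, sharding schemes and partitions continue to appear, and we know of no result limiting what the next one could gain.

This paper proves such a limit. We model a training step at the level of individual multiplications and transferred words, so that a schedule need not have any regular structure (Sec. 3). We then define an explicit quantity $T^\star$ from the sizes of the NN and the hardware constants (Sec. 4.1), and show the following.

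- **Every schedule needs time at least $T^\star/144$ per step.**
- **A greedily chosen PC runs in time $O(T^\star)$** (Secs. 4.2 and 4.3).
- The PC must be free to split several dimensions at each level of the network. With a fixed nesting order, its cost on $P$ GPUs can be $P^{1/12}$ times larger than $T^\star$ (Sec. 5).

## 2 BACKGROUND AND RELATED WORKS

**Parallel NN training.** Data parallelism (DP) divides the samples and sums the gradients. Pipeline parallelism (PP) divides the layers (Huang et al., 2019). Tensor parallelism (TP) divides each weight matrix along one axis (Shoeybi et al., 2020) or several (Bian et al., 2021). Memory can be saved by sharding weights (Rajbhandari et al., 2020) or recomputing activations (Chen et al., 2016). Our upper bound combines DP, PP and two-dimensional TP with standard reduce-scatter and all-gather collectives (Thakur et al., 2005).

**Optimizing within a family.** Gholami et al. (2018), Narayanan et al. (2021) and Zheng et al. (2022) compare or optimize the costs of prescribed strategies. The closest work to ours is that of Erdil & Schneider-Joseph (2024), who optimize the degrees of multi-dimensional parallelism and derive bandwidth and latency limits on scaling. These analyses do not cover arbitrary schedules. Colin et al. (2019) prove oracle lower bounds for pipeline-parallel optimization in a model where communication is free.

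**Communication lower bounds.** Tight bounds are known for one classical matrix product (Hong & Kung, 1981; Irony et al., 2004; Al Daas et al., 2022), and related bounds for one convolutional layer (Chen et al., 2022). They cannot be summed over a training step, because activations can stay in place between layers and weights can stay in place between steps. We borrow the division into phases from Hong & Kung and Irony et al. The idea of trading communication against the length of a dependency path is due to Papadimitriou & Ullman (1987) and Solomonik et al. (2014).

## 3 PROBLEM SETTING

**The computation.** The NN has $L$ layers of width $h$. Each step uses a fresh batch of $b$ samples with inputs $x_0^s\in\mathbb R^h$, and computes

$$
\begin{aligned}
x^s_\ell(i)&=\sigma\Big(\sum_k W_\ell(i,k)\,x^s_{\ell-1}(k)\Big), &
y^s_L(i)&=\psi\big(x^s_L(i),\ \mathrm{label}^s(i)\big),\\
y^s_{\ell-1}(k)&=\chi\Big(\sum_i W_\ell(i,k)\,y^s_\ell(i),\ x^s_{\ell-1}(k)\Big)\ \ (\ell\ge2), &
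W^{\rm new}_\ell(i,k)&=\omega\Big(\sum_s y^s_\ell(i)\,x^s_{\ell-1}(k),\ W_\ell(i,k)\Big).
\end{aligned}
$$

Here $\sigma,\psi,\chi,\omega$ are black-box scalar maps. We call each scalar $x$, $y$ or $W$ an *entry*, and each product in its sum a *term*. A *word* is the value of an entry, a partial sum of its terms, or a label. A value or partial sum *belongs to* its entry, and $\mathrm{label}^s(i)$ belongs to $y_L^s(i)$.

**The cluster.** There are $P$ GPUs. Each has $M$ memory cells and performs one operation per unit time. The GPUs form nested groups of sizes $1=p_0<p_1<\dots<p_D=P$. For example, $D=2$ describes GPUs inside nodes. Let $f=\max_j p_{j+1}/p_j$.

For $j<D$, each level-$j$ group has a link with bandwidth $B_j$ and latency $\alpha_j$. A transfer crosses the link of every group that contains exactly one of its endpoints. Inputs and labels lie in read-only storage outside all groups.

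**Schedules.** An *action* is either a transfer, which copies one word to a GPU, or an operation. An operation forms a term, adds two disjoint partial sums of an entry, or applies a scalar map.

- An action has a duration $u>0$. Its operands are held throughout, and the cell for its result is reserved from its start.
- An operation draws rate $1/u$ from its GPU, whose total rate is at most $1$.
- A transfer draws rate $1/u$ from each link it crosses. A level-$j$ link supports total rate $B_j$ and requires $u\ge\alpha_j$.

Words may be deleted or recomputed freely, and the initial weights may be placed anywhere. Finitely many actions start in any bounded interval.

Let $\theta_t$ be the first time that an entry of layer $1$ is computed in step $t$. Batch $t+1$ may be read from time $\theta_t$ on. The *step time*, which is the reciprocal of the throughput, is $\liminf_t\theta_t/t$.

**Assumption 3.1.** *The numbers $L,b,h$ are powers of two, and:*

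1. $8\le L\le\min\{b,h,\sqrt M\}$ *and* $Lh^2\le PM$.
2. $\alpha_j$ *is nondecreasing and* $B_j/p_j$ *is nonincreasing in $j$.*
3. $f\le\min\{h^2,\alpha_0\}$, *and* $f\le\alpha_jB_j\le\min\{M,bh\}/L$ *for all $j<D$.*

The size conditions leave ample room. For $L\approx10^2$, $h\approx10^4$, $b\approx10^6$ and $M\approx10^{10}$, the bandwidth-delay product $\alpha_jB_j$ may lie anywhere between the fan-out $f$ and $10^8$ words.

**Configurations.** A *tile* of shape $(\lambda,\mu,m)$ consists of $\lambda$ consecutive layers, $\mu$ consecutive samples, and an $m\times m$ block of each of its weight matrices. Its *volume* is $\lambda\mu m^2$.

A *nested PC* is a nondecreasing sequence of shapes $(\lambda_j,\mu_j,m_j)_{j=0}^D$ whose sides are powers of two. It ends at $(L,b,h)$, and the volume grows by a factor of at most $p_{j+1}/p_j$ from level $j$ to level $j+1$. Each group divides its tile among its subgroups. The side ratios give the PP, DP and TP degrees at each level.

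Two features of the problem shape the lower bound.

**A** A group can avoid moving weights by handling the whole batch, and can avoid moving activations by handling whole layers. **The bound must therefore couple successive layers and successive steps.**

**B** Large tiles save communication but slow each sample's passage through the layers. **The bound must therefore track time as well as traffic.**

## 4 METHOD

Algorithm 1 has three steps: ① finding the smallest tile that each level can afford, ② fitting a nested PC above these limits, and ③ running that PC.

> **Algorithm 1** Greedy nested parallelism
>
> ① Compute the limits (1) at $T=T^\star$. Raise each $\underline m_j$ to at least $\sqrt f$.
>
> ② Start from $(L,b,h)$. For $j=D-1,\dots,0$, shrink the level-$(j+1)$ shape to volume $V_j$. Reduce $m$ first, then $\lambda$, then $\mu$, each no further than its limit. Finally, round each side ratio down to a power of two, recompute the sides from the top, and raise any $\mu_j<1$ to $1$.
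>
> ③ Run the resulting PC as a staggered pipeline (Sec. 4.3).

### 4.1 FINDING THE SMALLEST AFFORDABLE TILES

Fix a target step time $T$. For $j<D$, define

$$
V_j=\frac{Lbh^2p_j}{P},\qquad \rho_j=\frac{V_j}{B_jT},\qquad \kappa_j=\frac{L\alpha_j}{T}.
$$

A level-$j$ group has a share $V_j$ of the work, so it must use each word that crosses its link about $\rho_j$ times. In a tile, a weight is used $\mu$ times. A transferred activation supports $m$ terms if $m<h$, and $\lambda h$ terms if $m=h$. Latency forces a sample to stay in a group for about $\kappa_j$ layers. This motivates the limits

$$
\underline\lambda_j=\max\{1,\rho_j/h,\kappa_j\},\qquad
\underline\mu_j=\min\{b,\rho_j\},\qquad
\underline m_j=\begin{cases}\min\{h,\rho_j\}&\kappa_j\le1,\\ h&\kappa_j>1.\end{cases}\tag{1}
$$

Call $T$ *admissible* if the following hold for all $0\le j'\le j<D$.

- **(C1) Work:** $V_0\le T$.
- **(C2) Fit:** $\underline\lambda_j\le L$ and $\underline\lambda_j\,\underline\mu_j\,\underline m_j^2\le V_j$.
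- **(C3) Memory:** $\underline\lambda_j\,\underline m_j^2\le p_jM$.
- **(C4) Critical path:** $L\underline m_j^2\le p_jT$ and $L\underline m_j\sqrt{p_{j'}/p_j}\le B_{j'}T$.

The limits are nonincreasing and right-continuous in $T$, and all large $T$ are admissible. The admissible values therefore form an interval $[T^\star,\infty)$, which defines $T^\star$.

### 4.2 SELECTING THE PC

Step ② reduces $m$ first because this shortens the critical path. It reduces $\mu$ last because DP replicates weights.

To state the cost of a nested PC, let $n_j=1$ if $m_j<h$ and $n_j=\lambda_j$ if $m_j=h$. This is the number of layers between two uses of a level-$j$ link by one sample. Define

$$
\mathcal T=(\lambda_0\mu_0+L)m_0^2+\sum_{j<D}\left[\frac1{n_j}\left(\frac{(\lambda_j\mu_j+L)m_j}{B_j}+L\alpha_j\right)+\mathbb 1[\mu_j<b]\,\frac{\lambda_jm_j^2}{B_j}\right].\tag{2}
$$

The terms account for computation, activation traffic, latency and gradient traffic. The summand $L$ next to $\lambda_j\mu_j$ is the pipeline bubble.

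### 4.3 RUNNING THE SELECTED PC

The batch is processed in waves whose activations fit in memory. Within a wave, every sample follows the same timetable. Start times are assigned in bit-reversed (van der Corput) order, which spaces the samples evenly in every group at every level. Gradients are summed once, after the last wave. Sec. B gives the details.

**Theorem 4.1.** *Under Assumption 3.1, there is a constant $K_D$, depending only on $D$, such that:*

*(a) Every schedule has step time at least $T^\star/144$.*

*(b) Algorithm 1 has step time at most $K_DT^\star$ and uses at most $K_DM$ cells per GPU.*

*(c) Suppose Assumption 3.1 also holds with $\lfloor M/K_D\rfloor$ in place of $M$. Run with that value, Algorithm 1 uses at most $M$ cells per GPU and has step time at most $2K_D^2T^\star$.*

Sec. A proves (a), and Sec. B proves (b) and (c).

The lower bound rests on a dichotomy that addresses A. If a group exchanges $a<h$ words concerning a sample, it can form at most $a^2$ useful terms for that sample over all layers together. A similar argument for the previous step shows that a group with little traffic holds few up-to-date weights. Applying the dichotomy to short stretches of layers addresses B.

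## 5 CONSEQUENCES AND DISCUSSION

**A closed form.** For a flat cluster, the conditions can be solved explicitly.

**Corollary 5.1.** *Let $D=1$, $V=Lbh^2/P$, $\beta=1/B_0$ and $\alpha=\alpha_0$. Under Assumption 3.1, $T^\star$ is the largest of the following.*

| Limiting resource | Time |
|---|---|
| Compute | $V$ |
| Reading the batch | $\beta V/(Lh)$ |
| Bandwidth | $\beta\min\{V^{2/3},\sqrt{bV},\sqrt{hV},bh\}$ |
| Bandwidth and memory | $\beta V/\max\{\sqrt M,M/h\}$ |
| Compute on the critical path | $\min\{Lh^2,(L\beta^2V^2)^{1/3}\}$ |
| Traffic on the critical path | $\beta\min\{Lh,\sqrt{LV}\}$ |
| Latency | $\min\{L\alpha,\ \max\{\alpha,Lh^2,h\sqrt{L\alpha\beta},L\alpha h^2/M\}\}$ |

The terms $V^{2/3}$ and $V/\sqrt M$ are familiar from a single matrix product. A whole step can beat the first when $V\gg h^3$ and the second when $M\gg h^2$.

**The largest efficient cluster.** Suppose in addition that $\beta\le\min\{b,h,\sqrt M\}$ and $\alpha\le h^2$. Comparing each row with $V$ shows that $T^\star=V$ exactly when

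$$
P\le bh^2\min\{L/\beta^3,\ 1/\beta^2,\ 1/\alpha\}.
$$

Limits of this kind were previously derived within fixed families of strategies. By Thm. 4.1, this one binds every schedule up to a constant factor.

**What further techniques can gain.** Weight sharding, recomputation, interleaved or bidirectional pipelines, and irregular partitions all produce schedules in the sense of Sec. 3. Under the conditions of Thm. 4.1(c), no combination of them improves on nested PCs by more than a constant factor.

**What a search space must contain.** Frameworks commonly choose one degree per dimension and fill nodes in a fixed order. For $D=2$, say that a PC has *fixed order* if the three dimensions can be ordered so that a dimension is split inside a node only when no earlier dimension is split across nodes.

**Proposition 5.2.** *For arbitrarily large $P$, there are instances satisfying Assumption 3.1 on which every fixed-order PC has $\mathcal T\ge P^{1/12}T^\star$.*

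Both statements are proved in Sec. C.

## 6 CONCLUSION

We have determined, up to a constant factor, how fast a hierarchical cluster can run exact backpropagation for a deep fully connected NN. Data, pipeline and two-dimensional tensor parallelism reach this speed when their degrees are chosen level by level. A tuner that searches these PCs is therefore within a constant factor of every schedule in the model. Measured trials remain the way to optimize that constant.

## A PROOF OF THM. 4.1(a)

Fix a schedule and a step $t\ge3$. Call $[\theta_{t-2},\theta_{t+1}]$ the *window*, and let $T_0$ be its length. We show that $T=48T_0$ is admissible. Then $\theta_{t+1}-\theta_{t-2}\ge T^\star/48$ for all $t\ge3$, which proves (a).

Write $M_j=p_jM$ and $c_j=B_jT_0$. At most $c_j$ transfers across a given level-$j$ link lie within the window, and $V_j=48\rho_jc_j$. With $z_j=\rho_j\min\{\rho_j,h\}$, the limits (1) satisfy

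$$
\underline\lambda_j\underline m_j^2=\max\{z_j,\ \mathbb 1[\kappa_j>1]\,\kappa_jh^2\}.\tag{3}
$$

Words belonging to the $x$ and $y$ entries of steps $t-1$ and $t$, or to the weights used in step $t$, descend from batch $t-1$ or $t$. No action involving them starts before the window.

An entry of layer $1$ in step $t+1$ needs an updated weight of layer $1$. That weight depends, through the backward pass, on every $x^s_L(i)$ of step $t$. So the whole forward pass of step $t$, including reading its inputs, is carried out within the window. Hence

$$
V_0\le T_0,\qquad \alpha_j\le T_0,\qquad bh\le (P/p_j)\,c_j.\tag{4}
$$

These give (C1), $\kappa_j\le L$ and $\rho_j\le Lh$. In particular, $\underline\lambda_j\le L$.

### A.1 WORK ON ONE SAMPLE

Fix a sample $s$ of step $t$. Form a graph with one vertex for each stored copy of a word belonging to an entry $x^s_\ell(i)$, including the inputs in storage. Draw edges from operands to results. A *history* consists of some copies of entry values together with all their ancestors in this graph.

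Let $U$ be a set of vertices of a history, none of them in storage. An entry is *cut* if a word belonging to it is the tail of a history edge that enters or leaves $U$. An entry is *full* if all $h$ of its terms are formed in $U$. For layer $\ell$, let $a_\ell$ count the cut entries, $r_\ell$ the full entries, and $w_\ell$ the distinct terms formed in $U$. Set $r_0=0$.

**Lemma A.1.**

*(i) If $a=\sum_\ell a_\ell<h$, then $\sum_\ell w_\ell\le a^2$.*

*(ii) If $\ell\ge3$ and $w_{\ell-2}<h^2/2$, then $w_\ell\le4(a_\ell+a_{\ell-1}+a_{\ell-2})^2$.*

*Proof.* Suppose the term $W_\ell(i,k)x^s_{\ell-1}(k)$ is formed in $U$. We claim that each of $x^s_\ell(i)$ and $x^s_{\ell-1}(k)$ is cut or full.

In the history, this term leads to a value of $x^s_\ell(i)$. If that entry is not cut, the path stays in $U$. So do all ancestors of that value which belong to the same entry, and these include all $h$ terms.

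If $x^s_{\ell-1}(k)$ is not cut, the operand lies in $U$, and so do its ancestors belonging to that entry. For $\ell>1$, the entry is then full. For $\ell=1$, this would put a storage vertex in $U$, so the entry must be cut.

The claim gives

$$
w_\ell\le(a_\ell+r_\ell)(a_{\ell-1}+r_{\ell-1}),\qquad r_\ell>0\ \Rightarrow\ a_{\ell-1}+r_{\ell-1}\ge h.
$$

For (i), induction from $r_0=0$ shows that every $r_\ell$ is zero. Hence $\sum w_\ell\le\sum a_\ell a_{\ell-1}\le a^2$.

For (ii), we may assume $a_\ell+a_{\ell-1}+a_{\ell-2}<h/2$, since $w_\ell\le h^2$. We have $r_{\ell-2}\le w_{\ell-2}/h<h/2$. The implication above gives $r_{\ell-1}=0$ and then $r_\ell=0$. So $w_\ell\le a_\ell a_{\ell-1}$. □

### A.2 WEIGHTS AVAILABLE TO A GROUP

Order the actions by completion time, breaking ties arbitrarily. A *phase* is a run of consecutive actions. The *position* of a weight is its triple $(\ell,i,k)$.

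**Lemma A.2.** *Let $g$ be a level-$j$ group.*

*(i) The number of weight positions that $g$ uses in a phase is at most $M_j$ plus the number of transfers into $g$ that start and complete within the phase.*

*(ii) If $c_j<bh$, then $g$ holds at most $c_j+(c_j/b)^2$ distinct weights of step $t$ during the window.*

*Proof.* (i) Trace a weight operand backward through copies and updates made inside $g$ during the phase. An update takes the old weight as an operand, so the position is preserved. The trace ends at a word created before the phase or transferred from outside. Either that word had a cell in $g$ just before the phase began, or its transfer started within the phase.

(ii) For at most $c_j$ weights of step $t$ does a word belonging to the weight enter $g$. For any other weight $W_\ell(i,k)$ that it holds, $g$ formed all $b$ gradient terms. It therefore held $y^s_\ell(i)$ and $x^s_{\ell-1}(k)$ for every sample $s$ of step $t-1$.

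For such a sample, let $S_s$ be the set of its $x$ and $y$ entries for which some word enters $g$ during the window. Choose $s$ with $|S_s|\le c_j/b<h$.

We claim that $g$ holds no value of an entry of this sample outside $S_s$. Otherwise, take the earliest such value. It is not an entry of $x_0^s$ or $y_L^s$, since those require a word from outside. So $g$ formed all $h$ of its terms, using $h$ distinct entries that it held earlier. These all lie in $S_s$, which contradicts $|S_s|<h$.

Each remaining weight is thus determined by a pair of elements of $S_s$. There are at most $(c_j/b)^2$ such pairs. □

### A.3 BANDWIDTH AND MEMORY

**Lemma A.3.** *We have $z_j\le M_j$ and $z_j\underline\mu_j\le V_j$.*

*Proof.* For each sample, take the history of the first computed values of all $x^s_L(i)$. Together these histories contain all $Lbh^2$ forward terms. Some level-$j$ group $g$ forms at least $V_j$ distinct terms in them.

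Divide the window into phases by cutting after every $M_j$-th transfer into $g$ that lies within the window. There are at most $c_j/M_j$ cuts. Let $Z$ be the largest number of step-$t$ weights that $g$ uses in one phase. By Lemma A.2,

$$
Z\le2M_j,\qquad\text{and}\qquad Z\le c_j+(c_j/b)^2\ \text{ if }c_j<bh.\tag{5}
$$

For a sample and a phase, let $U$ consist of the history vertices created in $g$ during that phase, and let $a$ be the number of cut entries. Distinct terms of a sample use distinct weights, so $U$ contains at most $Z$ distinct terms. If $a\ge h$, this is at most $aZ/h$. If $a<h$, Lemma A.1(i) bounds the number of terms by $\min\{Z,a^2\}\le a\sqrt Z$.

Next we bound the sum of $a$ over samples and phases. An edge with exactly one end in $g$ is a transfer within the window, and is counted in one phase. If an edge with both ends in $g$ enters or leaves $U$, its tail occupies a cell at a cut adjacent to that phase. Each cut accounts for at most $M_j$ entries in each of two phases. The sum is therefore at most $c_j+2M_j(c_j/M_j)=3c_j$.

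It follows that $V_j\le3c_j(\sqrt Z+Z/h)$, that is, $16\rho_j\le\sqrt Z+Z/h$. So $Z\ge64\rho_j^2$ or $Z\ge8\rho_jh$. In both cases $Z\ge8z_j$, and (5) gives $z_j\le M_j$.

For the second claim, it suffices to show that

$$
\min\{\rho_j,h\}\min\{\rho_j,b\}\le c_j,
$$

because multiplying by $\rho_j$ then gives $z_j\underline\mu_j\le V_j$. This is immediate if $c_j\ge bh$. Otherwise (5) gives $z_j\le c_j$ or $z_j\le(c_j/b)^2$. The first case gives the inequality directly. In the second, $\min\{\rho_j,h\}\le\sqrt{z_j}\le c_j/b$, which also gives it. □

### A.4 LATENCY

Let $\tau^s_\ell$ be the first time an entry of $x^s_\ell$ is computed in step $t$, and set $\tau^s_0=\theta_{t-2}$. Let $H^s_\ell$ be the history of that first value. It contains all terms of layers $1,\dots,\ell-1$.

A term of layer $\ell'$ needs a value of layer $\ell'-1$. Hence every action of $H^s_\ell$ that creates a word of layers $\ell-q+1,\dots,\ell$ lies within $[\tau^s_{\ell-q},\tau^s_\ell]$.

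**Lemma A.4.** *If $\kappa_j>1$, then $\kappa_jh^2\le\min\{M_j,c_j\}$.*

*Proof.* Let $q=\lfloor12\kappa_j\rfloor$. By (4), $q\le L\alpha_j/(4T_0)\le L/4$. Fix a sample $s$. Among $\lfloor L/q\rfloor$ consecutive intervals $[\tau^s_{\ell-q},\tau^s_\ell]$, one has length at most $2qT_0/L\le\alpha_j/2$.

No transfer within that interval crosses a level-$j$ link. So all words of layers $\ell-q+1,\dots,\ell$ in $H^s_\ell$ lie in one level-$j$ group. This group uses at least $(q-1)h^2$ weights during the interval. Lemma A.2(i) gives

$$
(q-1)h^2\le M_j+\alpha_jB_j/2\le2M_j.
$$

Also $c_j<B_jT<L\alpha_jB_j\le bh$, so Lemma A.2(ii) gives $(q-1)h^2\le c_j+h^2$. Both claims follow from $q-2\ge9\kappa_j$. □

When $\kappa_j>1$, we obtain $\kappa_jh^2\underline\mu_j\le c_j\rho_j\le V_j$. Together with (3) and Lemma A.3, this proves (C2) and (C3).

### A.5 THE CRITICAL PATH

Let $\Delta=16T_0/L=T/(3L)$. For $\ell\in\{8,16,\dots,L\}$, call $(s,\ell)$ *fast* if $\tau^s_\ell-\tau^s_{\ell-8}\le\Delta$. Each sample has $L/8$ such pairs, and at most $L/16$ of them are not fast. So there are at least $bL/16$ fast pairs.

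For a fast pair and a group $g$, apply the notation of Sec. A.1 to the vertices of $H^s_\ell$ located in $g$. Each cut entry of layers $\ell-5,\dots,\ell-1$ then has its own transfer across the link of $g$. All these transfers lie within $[\tau^s_{\ell-8},\tau^s_\ell]$.

**Lemma A.5.** *Suppose $w_{\ell-1},w_{\ell-3}\le\bar w$ for every fast pair and every level-$j$ group. Then $\underline m_j^2\le2\bar w$.*

*Proof.* We may assume $\bar w<h^2/2$. Put $\bar a=a_{\ell-1}+a_{\ell-2}+a_{\ell-3}$. Lemma A.1(ii) gives $w_{\ell-1}\le4\bar a^2$, and hence $w_{\ell-1}\le2\bar a\sqrt{\bar w}$. Summing over level-$j$ groups,

$$
h^2\le2\sqrt{\bar w}\sum_g\bar a(g).
$$

In particular, some transfer of duration at most $\Delta$ crosses a level-$j$ link. So $\alpha_j\le\Delta$, which gives $\kappa_j\le1/3$ and $\underline m_j\le\rho_j$.

Different fast pairs involve different entries, so for each group the sum of $\bar a$ over fast pairs is at most $c_j$. Therefore $bLh^2/16\le2\sqrt{\bar w}\,(P/p_j)c_j$. This says $48\rho_j\le32\sqrt{\bar w}$, so $\underline m_j^2\le\bar w$. □

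A level-$j$ group performs at most $p_j\Delta$ operations within time $\Delta$. Taking $\bar w=p_j\Delta$ gives the first half of (C4).

For the second half, fix $j'\le j$. There is nothing to prove if $B_{j'}T\ge Lh$. Otherwise,

$$
c_{j'}<Lh/48\le\min\{bh,h^2\}/48.
$$

By Lemma A.2(ii), each level-$j'$ group holds fewer than $h^2/2$ weights of step $t$. The hypothesis of Lemma A.1(ii) thus holds for it in every layer. For a fast pair, such a group has $w_{\ell-1},w_{\ell-3}\le4(B_{j'}\Delta)^2$.

We may therefore take $\bar w=4(B_{j'}\Delta)^2p_j/p_{j'}$ in Lemma A.5, which gives

$$
\underline m_j\sqrt{p_{j'}/p_j}\le\sqrt8\,B_{j'}\Delta\le B_{j'}T/L.
$$

This proves (C4), so $T$ is admissible. ∎

## B PROOF OF THM. 4.1(b, c)

In this section, $\lesssim$ and $O(\cdot)$ hide factors that depend only on $D$, and $T=T^\star$.

### B.1 COST OF THE SELECTED PC

**Lemma B.1.** *Step ② returns a nested PC with $m_0^2\ge f$, $\lambda_0m_0^2\lesssim M$ and $\mathcal T\lesssim T$.*

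*Proof.* **Raising the limits preserves (C2)–(C4).** If $\underline m_j$ is raised to $\sqrt f$, it was below $h$. Then $L\alpha_j\le T$ and $\underline\lambda_j=1$. By Assumption 3.1, for $j'\le j$,

$$
f\le B_jT,\qquad f\le M,\qquad Lf\le L\alpha_0\le T,\qquad L\sqrt f\le L\alpha_{j'}B_{j'}\le B_{j'}T.
$$

The first inequality gives $f\underline\mu_j\le f\rho_j\le V_j$, which is (C2). The others give (C3) and (C4).

**Before rounding.** The limits are nondecreasing in $j$ by Assumption 3.1(2). By (C2), they lie below $(L,b,h)$ and have volume at most $V_j$. So the shrinking always reaches volume $V_j$.

At each level, either $m$ and $\lambda$ both reach their limits, or $\lambda m^2$ drops by the full factor $p_{j+1}/p_j$. Starting from $Lh^2\le PM$ and using (C3), induction gives $\lambda_jm_j^2\le p_jM$.

Similarly, either $m$ reaches its limit or $m^2$ drops by the full factor. So for each $j'$, either $m_{j'}^2=\underline m_j^2p_{j'}/p_j$ for some $j\ge j'$, or $m_{j'}^2=h^2p_{j'}/P$. We claim that

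$$
Lm_0^2\le T,\qquad Lm_{j'}\le B_{j'}T.\tag{6}
$$

In the first case, this is (C4). In the second, $Lm_{j'}^2\le V_{j'}$, which for $j'=0$ is at most $T$. Moreover, $Lm_{j'}\le\min\{Lh,\sqrt{LV_{j'}}\}\le B_{j'}T$. The last inequality restates $L\min\{h,\rho_{j'}\}\le B_{j'}T$, which follows from (C4).

Since the shapes have volume $V_j=\rho_jB_jT$ and respect the limits, we also have:

- If $\mu_j<b$, then $\mu_j\ge\rho_j$, so $\lambda_jm_j^2\le B_jT$.
- If $m_j<h$, then $m_j\ge\rho_j$ and $\kappa_j\le1$, so $\lambda_j\mu_jm_j\le B_jT$ and $L\alpha_j\le T$.
- In all cases, $\mu_jm_j\le B_jT$ and $L\alpha_j/\lambda_j\le T$. For $m_j=h$, this uses $\lambda_j\ge\max\{\rho_j/h,\kappa_j\}$.

**Rounding.** Rounding the ratios down preserves the fan-out constraints and enlarges each side by a factor of at most $2^D$. A side that is below its full size after rounding was also below it before. So (C1), (6) and the three facts above bound every term of (2) by $O(T)$.

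Raising $\mu_j$ to $1$ increases no side ratio. It leaves $\lambda_j\mu_j\le L$, so the affected terms are covered by (6). □

### B.2 COLLECTIVES

A *line* is the set of GPUs whose tiles agree except in one coordinate: row block, column block or samples. The GPUs of a line hold partial sums of the same $z$ entries.

For one sample and layer, a row or column line has $z=m_0$. Its fan-in at level $j$ is $d=m_{j+1}/m_j\le\sqrt f$. A line over samples has $z=\lambda_0m_0^2$ and $d=\mu_{j+1}/\mu_j\le f$. If $m_0^2\ge f$, then $d$ divides $z$ in both cases.

**Lemma B.2.** *Let $m_0^2\ge f$. A line can all-reduce its $z$ entries, or broadcast them from one of its GPUs, in $O(1)$ rounds. In each round, a GPU uses $O(z)$ operations and cells, and a link carries $O(z)$ words. Only links that separate two GPUs of the line are used.*

*Proof.* Proceed upward through the levels. In each level-$j$ group that meets the line, every entry has one *holder*, which stores that group's partial sum.

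To pass to level $j+1$, divide the entries into $d$ equal parts. For entries in part $u$, the holders in the other subgroups send their sums to the holder in subgroup $u$, which adds them. Each level-$j$ group sends and receives at most $z$ words. The same bound holds for the groups inside it, and no higher link is crossed.

Reversing the transfers distributes the completed sums. For a broadcast, first send each value to its top-level holder and then run the reversed transfers. □

### B.3 THE PIPELINE

**Lemma B.3.** *A nested PC with $m_0^2\ge f$ can be run with step time $O(\mathcal T)$ and $O(M')$ cells per GPU, where $M'=\max\{M,\lambda_0m_0^2\}$.*

*Proof.* **One layer.** The GPUs serving one sample and layer form a square grid. The input blocks start on its diagonal. Broadcast them along columns, multiply locally, all-reduce along rows, and apply $\sigma$ on the diagonal. The backward pass is the transpose of this procedure. Each GPU keeps its blocks of $x_{\ell-1}$ and $y_\ell$ for the gradient.

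For one sample and layer, a level-$j$ tile meets $m_j/m_0$ row lines and as many column lines. By Lemma B.2, a pass takes $O(1)$ rounds. Each round has $O(m_0^2)$ operations per GPU and $O(m_j)$ words per level-$j$ link. That link is used only if $m_j<h$.

Between pipeline stages, a *handoff* copies the vector from diagonal to diagonal. We treat reading inputs and labels as handoffs at layers $0$ and $L$. A handoff crosses a group's link only at the two ends of the group's layer interval, and then carries at most $m_j$ words over it.

**Waves.** Let $\nu$ be the largest power of two not exceeding $\min\{\mu_0,M'/(\lambda_0m_0)\}$. Use $N=\mu_0/\nu$ waves, each taking $\nu$ samples from every level-$0$ sample interval. A GPU then needs $O(\lambda_0m_0^2+\nu\lambda_0m_0)=O(M')$ cells.

Put $\mu_j'=\mu_j/N$ and $T'=\mathcal T/N$. We claim that

$$
(\lambda_0\mu'_0+L)m_0^2\lesssim T',\qquad
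\frac1{n_j}\left(\frac{(\lambda_j\mu'_j+L)m_j}{B_j}+L\alpha_j\right)\lesssim T'.\tag{7}
$$

For $N=1$, this follows from (2). For $N>1$, we have $\nu\lambda_0m_0>M'/2$. Since $m_0\le\sqrt{M'}$, Assumption 3.1 gives

$$
\lambda_j\mu_j'\ge\sqrt{M'}/2\ge L/2,\qquad \lambda_j\mu_j'm_j\ge M'/2\ge L\alpha_jB_j/2.
$$

So the terms of (7) that contain $\mu'_j$ dominate the others up to constants. These terms equal the corresponding terms of (2) divided by $N$, which proves (7).

**Timetable.** Let $\delta=KT'/L$ for a large constant $K$ depending on $D$. Give each layer pass a slot of length $\delta$, divided equally among its rounds. Give a handoff at layer $\ell$ a slot of length $\lambda_j\delta$, where $j<D$ is the largest level such that $\lambda_j$ divides $\ell$. Spread the actions of each round or handoff evenly over its time.

Handoffs of each level add $O(L\delta)$ in total, so a sample finishes in time $O(L\delta)$. For the same reason, its forward passes inside a level-$j$ tile span time $O(\lambda_j\delta)$, and so do its backward passes.

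Number the $b'=b/N$ samples of a wave from $0$ in their natural order. Start sample $s$ at time $\mathrm{rev}(s)L\delta/b'$, where $\mathrm{rev}$ reverses the $\log_2b'$ binary digits. The samples of a level-$j$ tile form a dyadic block of size $\mu_j'$. Their start times are therefore spaced $L\delta/\mu_j'$ apart.

**Feasibility.** At any moment, a level-$j$ tile has $O(1+\lambda_j\mu_j'/L)$ active layer passes. By (7), a GPU runs at rate

$$
O\big((L+\lambda_0\mu_0')m_0^2/(L\delta)\big)=O(1/K).
$$

If $m_j<h$, the passes likewise draw rate $O(B_j/K)$ from a level-$j$ link.

At most four handoff slots of the timetable cross that link, each of some length $u\ge\lambda_j\delta$. Summed over samples, each draws rate at most

$$
\Big(1+\frac{u\mu_j'}{L\delta}\Big)\frac{m_j}{u}\le\frac{(L+\lambda_j\mu_j')m_j}{\lambda_jL\delta}=O(B_j/K),
$$

using $n_j\le\lambda_j$.

Finally, (7) gives $\alpha_j=O(n_j\delta/K)$. Rounds that cross level $j$ have $n_j=1$, and handoffs that cross it last at least $\lambda_j\delta$. For large $K$, all rate and latency constraints hold.

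**Gradients.** After each wave, a GPU accumulates its gradient terms in time $O(\lambda_0\nu m_0^2)=O(T')$. All waves together take time $O(\mathcal T)$.

Then all-reduce along the lines over samples and apply $\omega$. A level-$j$ link carries $O(\lambda_jm_j^2)$ words, and is used only if $\mu_j<b$. Since $\alpha_j\le\mathcal T$, this also takes time $O(\mathcal T)$. □

Lemmas B.1 and B.3 prove (b).

For (c), equation (3) shows that multiplying $T$ by $\gamma\ge1$ divides $\underline\lambda_j\underline m_j^2$ by at least $\gamma$. Only (C3) involves $M$, and $\lfloor M/K_D\rfloor\ge M/(2K_D)$. So $2K_DT^\star$ is admissible for the reduced memory, and (b) applies. ∎

## C PROOFS FOR SEC. 5

**Proof of Corollary 5.1.** Write $\rho=\beta V/T$ and $\kappa=L\alpha/T$. Without the latency clauses in (1), conditions (C1)–(C4) become

$$
V\le T,\qquad \rho\le Lh,\qquad \min\{\rho,h\}\min\{\rho,b\}\le T/\beta,
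$$
$$
\rho\min\{\rho,h\}\le M,\qquad L\min\{\rho,h\}^2\le T,\qquad L\min\{\rho,h\}\le T/\beta.
$$

Solving for $T$ gives the first six rows. If $T\ge L\alpha$, there are no further conditions.

If $T<L\alpha$, the additional conditions are

$$
\kappa\le L,\quad \kappa h^2\le M,\quad Lh^2\le T,\quad Lh\le T/\beta,\quad \kappa h^2\min\{\rho,b\}\le V.
$$

Given the first six rows, the last condition is equivalent to $\kappa h^2\le T/\beta$. This is clear when $\rho\le b$. When $\rho>b$, the third row and $T/\beta<bh$ force $\rho<h$, so $V<bh^2$ and the last condition fails. The inequality $\kappa h^2\le T/\beta$ then fails too, because it implies that condition.

Finally, $\kappa h^2\le T/\beta$ implies $Lh\le T/\beta$. Solving the remaining conditions gives the last row. □

**Proof of Proposition 5.2.** Let $u\ge4$ be a power of four. Take

$$
p_1=u,\quad P=u^3,\quad L=h=u^2,\quad b=u^4,\quad M=u^6,
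$$
$$
B_0=u^{-5/2},\quad B_1=u^{-2},\quad \alpha_0=\alpha_1=u^5.
$$

Assumption 3.1 holds, $V_0=u^7$ and $V_1=u^8$. At $T=u^7$, the limits are $(u^{1/2},u^{5/2},h)$ and $(u,u^3,h)$, and (C1)–(C4) hold. Hence $T^\star=u^7$.

Every nested PC has level-$j$ volume at least $V_j$. If $m_0<h$, then $\mathcal T\ge V_0/(hB_0)=u^{15/2}$. So assume $m_0=h$.

If $\mu_1=b$, then $\mathcal T\ge bh/B_1=u^8$. If $\mu_1<b$ and $\lambda_1=L$, then $\mathcal T\ge Lh^2/B_1=u^8$.

Otherwise both DP and PP are split across nodes, and fixed order forces $\mu_0=\mu_1$ or $\lambda_0=\lambda_1$. In the first case, multiply the terms $\mu_0h/B_0$ and $\lambda_1h^2/B_1$ of (2). In the second, multiply $\lambda_0h^2/B_0$ and $\mu_1h/B_1$. Either way,

$$
\mathcal T^2\ge V_1h/(B_0B_1)=u^{29/2}.
$$

Thus $\mathcal T\ge u^{1/4}T^\star=P^{1/12}T^\star$ in all cases. □

## D LIMITATIONS

The theorem concerns equal-width fully connected layers, classical matrix arithmetic and exact synchronous updates. It does not cover attention, mixtures of experts, fast matrix multiplication, compression or stale gradients. The cluster is homogeneous, and traffic inside a GPU is free. The lower bound uses the fact that inputs and labels are read from outside the cluster, at most one step ahead. We have not optimized $K_D$, and the result does not rank schedules whose step times differ by a small constant factor.
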